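# The Pointwise Ergodic Theorem for All Linear Contractions of $L^p$, $1<p<\infty$, $p\ne2$, with an Application to Affine Systems of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

We prove that the ergodic averages of every linear contraction of a real or complex $L^p$ space, $1<p<\infty$, $p\neq2$, converge almost everywhere and satisfy a maximal inequality whose constant depends only on $p$. Thus positivity can be removed from Akcoglu's pointwise ergodic theorem except at $p=2$, where this is known to be impossible. We deduce that the modified relaxed extragradient method of Wang and Yang converges almost everywhere in $L^p$, $2<p<\infty$, provided that the data are affine, the mixing parameter is constant, and the control sequences satisfy two regularity conditions. This conclusion also fails for $p=2$.

## 1. Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $j$, let $C\subset E$ be nonempty, closed and convex, and let $A,B:C\to E$. Given $\lambda,\mu>0$, the general system of variational inequalities asks for $(x^*,y^*)\in C\times C$ with

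$$\begin{aligned}\langle\lambda Ay^*+x^*-y^*,j(x-x^*)\rangle&\ge0,\quad\forall x\in C,\\ \langle\mu Bx^*+y^*-x^*,j(x-y^*)\rangle&\ge0,\quad\forall x\in C.\end{aligned}\tag{1.1}$$

It was studied by Ceng et al. [1] in Hilbert spaces, and by Qin et al. [2] and Yao et al. [3] in Banach spaces.

Wang and Yang [4] worked in the following setting. The space $E$ is uniformly convex and 2-uniformly smooth with smoothness constant $K$, and $Q_C$ is a sunny nonexpansive retraction of $E$ onto $C$. The mappings $A$ and $B$ are $\alpha$- and $\beta$-inverse strongly accretive, $\lambda<\alpha/K^2$ and $\mu<\beta/K^2$, so that $I-\lambda A$ and $I-\mu B$ are nonexpansive. Finally, $S:C\to C$ is nonexpansive, and the set $F$ of common fixed points of $S$ and $Q_C(I-\lambda A)Q_C(I-\mu B)$ is nonempty. Their method is

$$\begin{aligned}x_1&=u\in C,\qquad y_n=Q_C(x_n-\mu Bx_n),\\ x_{n+1}&=\alpha_nu+\beta_nx_n+\gamma_n\big[\delta_nSx_n+(1-\delta_n)Q_C(y_n-\lambda Ay_n)\big],\end{aligned}\tag{1.2}$$

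where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum one, $\delta_n\in[0,1]$, and

$$\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad0<\liminf_n\beta_n\le\limsup_n\beta_n<1,\quad\delta_n\to\delta\in(0,1).\tag{1.3}$$

By [4, Theorem 3.1], $x_n$ converges in norm to a point $\bar x\in F$, and $(\bar x,\bar y)$ solves (1.1), where $\bar y=Q_C(\bar x-\mu B\bar x)$.

The examples of such spaces given in [4] are $L^p$, $p\ge2$. There the iterates are functions, and one wants to know whether their values converge. Even for linear data this leads to an old problem. The method (1.2) is built on Halpern's iteration [5], $x_{n+1}=\alpha_nf+(1-\alpha_n)Tx_n$ with $x_1=f$. For linear $T$ and $\alpha_n=1/(n+1)$, its iterates are the ergodic averages

$$M_nf=M_n(T)f=\frac1n\sum_{k=0}^{n-1}T^kf.\tag{1.4}$$

The hypotheses above make $T$ a contraction, that is, $\|T\|\le1$, but they do not make it positive.

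Almost everywhere convergence of (1.4) for $f\in L^p$, $1<p<\infty$, was proved by Dunford and Schwartz [6] for simultaneous contractions of $L^1$ and $L^\infty$, and by Ionescu Tulcea [7] for invertible isometries when $p\ne2$. Akcoglu [8] proved it for positive contractions, and Kan [9] for contractions that preserve disjointness. All these operators are dominated by positive contractions. Recently, a noncommutative version of Akcoglu's maximal theorem appeared in [10]. Nonlinear pointwise theorems for order preserving mappings can be found in [11, 12].

In the other direction, convergence can fail for a contraction of $L^2$ (Burkholder [13]), for a positive contraction of $L^1$ (Chacon [14]), and for a power-bounded operator on $L^p$ (Feder [15]). To our knowledge, the case of an arbitrary contraction of $L^p$, $1<p<\infty$, $p\ne2$, has remained open; see [16, Chapter 5] for the background.

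In this paper we settle that case affirmatively (Theorem 3.1). We then treat contraction semigroups, and the method (1.2) with affine data, constant $\delta_n$ and regular control sequences.

The proof uses no dilation. We attach an energy to the contraction and show that smooth homogeneous operations increase it by at most a constant factor. This is a quantitative form of the principle behind the theorems of Plotkin, Rudin and Hardin on isometries of subspaces of $L^p$; see [17, 18]. We then replace the running maximum by a smooth random recursion. The auxiliary function in Step 2 below is in the spirit of Burkholder's method for martingales [19], and the binary splitting in Step 5 is classical; compare [20].

## 2. Preliminaries

All $L^r$ spaces are taken over a $\sigma$-finite measure space $(\Omega,\nu)$. In this section they are complex, $1<r<\infty$, and $r'=r/(r-1)$. Contractions are always linear. We write $a\lesssim b$ if $a\le cb$, where $c$ depends only on the exponents, the dimensions and the fixed auxiliary functions involved. In particular, $c$ never depends on the measure space or on the contraction. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

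On $\mathbb C^k$ we use the Euclidean norm and the real inner product $x\cdot y=\operatorname{Re}\sum_lx_l\bar y_l$. Put

$$\langle X,Y\rangle=\int X\cdot Y\,d\nu,\qquad J_rx=|x|^{r-2}x,\qquad V_rx=|x|^{r/2-1}x,$$

with $J_r0=V_r0=0$. The adjoint $R^*$ of a contraction $R$ of $L^r$ under this pairing is a complex linear contraction of $L^{r'}$.

Let $\sigma$ be normalized surface measure on the unit sphere $\mathbb S$ of $\mathbb C^k$, and let $\ell_\theta x=\sum_lx_l\bar\theta_l$. Since $|x|^r$ is a constant multiple of $\int|\ell_\theta x|^rd\sigma(\theta)$, every contraction of $L^r$ acts coordinatewise as a contraction of $L^r(\mathbb C^k)$. The same averaging over the unit circle of $\mathbb R^2$ shows that the complexification of a real contraction is a contraction.

For $a,t\ge0$ and $X,Y\in L^r(\mathbb C^k)$, define

$$\varphi_r(a,t)=(a+t)^{r-2}t^2,\qquad D_r(X,Y)=\int\varphi_r(|X|,|X-Y|)\,d\nu,$$

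with $\varphi_r(0,0)=0$. Changing $a$ by a bounded factor changes $\varphi_r$ by a bounded factor. Moreover,

$$\min\{s^2,s^r\}\,\varphi_r(a,t)\le\varphi_r(a,st)\le\max\{s^2,s^r\}\,\varphi_r(a,t),\qquad s>0.\tag{2.1}$$

For every $\varepsilon>0$ we also have Young's inequality

$$tt'\le c_{r,\varepsilon}\,\varphi_r(a,t)+\varepsilon\,\varphi_{r'}(a^{r-1},t'),\qquad a,t,t'\ge0.\tag{2.2}$$

For $a=0$ this is the usual one. Otherwise we may take $a=1$ by homogeneity. Let $h(t)=t$ on $[0,1]$ and $h(t)=t^{r-1}$ on $[1,\infty)$. Then $tt'\le th(t)+t'h^{-1}(t')\lesssim\varphi_r(1,t)+\varphi_{r'}(1,t')$. Apply this to $(t/s,st')$ with $s$ small, and use (2.1).

We need two known results.

**Lemma 2.1** (see [21]). *For $x,y\in\mathbb C^k$,*

$$(J_rx-J_ry)\cdot(x-y)\asymp|V_rx-V_ry|^2\asymp\varphi_r(|x|,|x-y|).$$

In particular, $D_r(X,Y)^{1/2}$ is comparable to the metric $\|V_rX-V_rY\|_2$. Integrating along the segment from $x$ to $y$ and using (2.1), we obtain

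$$|y|^r-|x|^r-rJ_rx\cdot(y-x)\asymp\varphi_r(|x|,|x-y|).\tag{2.3}$$

Taking the midpoint as base point in (2.3) gives $|x|^r+|y|^r-2|(x+y)/2|^r\asymp\varphi_r(|x|,|x-y|)$. Hence every contraction $R$ of $L^r$ satisfies

$$D_r(x,Rx)\lesssim\|x\|_r^r-\|\tfrac12(x+Rx)\|_r^r.\tag{2.4}$$

**Lemma 2.2** (see [22, 23]). *Let $1<q<2$ and $n\ge2$. The transform*

$$h\longmapsto\int_{S^{n-1}}|x\cdot\theta|^qh(\theta)\,d\sigma(\theta)$$

*is an automorphism of the Fréchet space of real even $C^\infty$ functions on $S^{n-1}$.*

Indeed, on spherical harmonics of even degree $m$ it acts as a fixed nonzero constant times $(-1)^{m/2}\Gamma(\frac{m-q}2)/\Gamma(\frac{m+q+n}2)$. These numbers never vanish and decay only polynomially. The lemma is false for $q=2$.

Fix $\rho=2/3$. For a contraction $R$ of $L^r$ write $R_i=R^{2^i}$, $i\ge0$, and note that

$$(I-R_i)^2=2(I-R_i)-(I-R_{i+1}).\tag{2.5}$$

Consequently, the bounded operator

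$$\Delta_R=\sum_{i\ge0}\rho^i(I-R_i)^2=2(I-R_0)+\frac12\sum_{i\ge1}\rho^i(I-R_i)\tag{2.6}$$

is both a sum of squares and a positive combination of the operators $I-R_i$. We define the *energy* of $X\in L^r(\mathbb C^k)$ by

$$\mathcal E_R(X)=\langle\Delta_RX,J_rX\rangle .$$

For scalar functions $x,y$, the energy of the pair $(x,y)$ is written $\mathcal E_R(x,y)$.

**Lemma 2.3.** *Let $R$ be a contraction of $L^r$ and $X\in L^r(\mathbb C^k)$. Then*

(a) *$\mathcal E_R(X)=\mathcal E_{R^*}(J_rX)$;*

(b) *$\mathcal E_R(X)\asymp\sum_{i\ge0}\rho^iD_r(X,R_iX)$, and in particular $\mathcal E_R(X)\ge0$;*

(c) *if $r<2$, then $\mathcal E_R(x,y)\lesssim\mathcal E_R(x)+\mathcal E_R(y)$ for all $x,y\in L^r$.*

*Proof.* Part (a) follows from $\Delta_R^*=\Delta_{R^*}$ and $J_{r'}J_r=I$.

By (2.3) and $\|R_iX\|_r\le\|X\|_r$, we have $D_r(X,R_iX)\lesssim\langle X-R_iX,J_rX\rangle$. The second expression in (2.6) therefore gives

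$$\sum_i\rho^iD_r(X,R_iX)\lesssim\mathcal E_R(X).\tag{2.7}$$

The first expression in (2.6), together with (2.2), gives

$$\begin{aligned}\mathcal E_R(X)&=\sum_i\rho^i\langle(I-R_i)X,(I-R_i^*)J_rX\rangle\\&\le c_{r,\varepsilon}\sum_i\rho^iD_r(X,R_iX)+\varepsilon\sum_i\rho^iD_{r'}(J_rX,R_i^*J_rX).\end{aligned}$$

The last sum is $\lesssim\mathcal E_R(X)$, by (2.7) for $R^*$ and part (a). For small $\varepsilon$ it can be absorbed on the left, which proves (b).

If $r<2$, $a^2=a_1^2+a_2^2$ and $t^2=t_1^2+t_2^2$, then $\varphi_r(a,t)\le\varphi_r(a_1,t_1)+\varphi_r(a_2,t_2)$. Thus (c) follows from (b). $\square$

For the rest of this section, $1<q<2$, $R$ is a contraction of $L^q$, and $\mathcal E=\mathcal E_R$. Let $\mathcal G_k$ consist of the functions $g:\mathbb C^k\to\mathbb R$ that are $C^\infty$ off the origin and satisfy $g(\zeta x)=|\zeta|^qg(x)$ for all $\zeta\in\mathbb C$. They are $C^1$ everywhere, with $\nabla g(0)=0$. For $X\in L^q(\mathbb C^k)$ put

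$$\Lambda_X(g)=\langle\Delta_RX,\nabla g(X)\rangle.$$

Then $\Lambda_X(|\cdot|^q)=q\mathcal E(X)$, and $\Lambda_X(g)$ depends only on the values of $\nabla g$ on the range of $X$.

**Lemma 2.4.** (a) *There is an integer $m=m(q,k)$ such that*

$$|\Lambda_X(g)|\lesssim\|g\|_{C^m(\mathbb S)}\,\mathcal E(X),\qquad g\in\mathcal G_k,\ X\in L^q(\mathbb C^k).$$

(b) *Let $H:\mathbb C^k\to\mathbb C^l$ be $C^\infty$ and nonzero off the origin, with $H(\zeta x)=\zeta H(x)$ for all $\zeta\in\mathbb C$. Then $\mathcal E(H(X))\lesssim\mathcal E(X)$, with a constant depending only on $q$ and $H$.*

*Proof.* (a) Represent $g$ by Lemma 2.2 in $\mathbb R^{2k}$, replace $x$ by $e^{is}x$, and average over $s$. This gives

$$g(x)=\int_{\mathbb S}|\ell_\theta x|^qh(\theta)\,d\sigma(\theta),\qquad\|h\|_\infty\lesssim\|g\|_{C^m(\mathbb S)}.$$

Since $\Delta_R$ is complex linear, it commutes with $\ell_\theta$. Differentiation under the integral yields

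$$\Lambda_X(g)=q\int_{\mathbb S}\mathcal E(\ell_\theta X)\,h(\theta)\,d\sigma(\theta).$$

For $g=|\cdot|^q$ we may take $h$ to be a positive constant, so $\int\mathcal E(\ell_\theta X)\,d\sigma$ is a constant multiple of $\mathcal E(X)$. As $\mathcal E(\ell_\theta X)\ge0$, part (a) follows.

(b) Let $\eta(x,y)$ be a smooth function of $|y|/|x|$ that equals $1$ for $|y|\le|x|$ and $0$ for $|y|\ge2|x|$. Define

$$g_\varepsilon(x,y)=\big(|x|^2+|y-\varepsilon\eta(x,y)H(x)|^2\big)^{q/2}.$$

Then $g_\varepsilon\in\mathcal G_{k+l}$, and $g_\varepsilon\to|\cdot|^q$ in $C^m(\mathbb S)$ as $\varepsilon\to0$. By (a), we can fix $\varepsilon>0$, depending only on $q$ and $H$, such that $\varepsilon|H(x)|<|x|$ for $x\ne0$ and

$$\Lambda_Y(g_\varepsilon)\ge\tfrac q2\,\mathcal E(Y)\qquad\text{for every }Y\in L^q(\mathbb C^{k+l}).$$

Take $Y=(X,\varepsilon H(X))$. On the graph of $\varepsilon H$ we have $\nabla g_\varepsilon=(qJ_qx,0)$. Hence $\Lambda_Y(g_\varepsilon)=q\mathcal E(X)$, and so $\mathcal E(Y)\le2\mathcal E(X)$.

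At nonzero points of this graph, $|y|/|(x,y)|$ is bounded away from zero. Multiplying $|y|^q$ by a suitable smooth cutoff in this ratio, we obtain $g\in\mathcal G_{k+l}$ with $\nabla g=(0,qJ_qy)$ on the graph. By (a),

$$q\varepsilon^q\mathcal E(H(X))=\Lambda_Y(g)\lesssim\mathcal E(Y)\le2\mathcal E(X).\qquad\square$$

**Lemma 2.5.** *Let $\vartheta$ be a real $C^\infty$ function with compact support in $(0,\infty)$. For $w,y\in L^q$, put $v=\vartheta(|y|/|w|)\,y$, with $v=0$ where $w=0$. Then*

$$\mathcal E(y,v)\lesssim\mathcal E(y)+\mathcal E(w).$$

*Proof.* Let $Y=(w,y,v)$. Lemmas 2.4(b) and 2.3(c) give $\mathcal E(Y)\lesssim\mathcal E(w)+\mathcal E(y)$. There is $c=c(\vartheta)>0$ such that $|y|\ge c|Y|$ wherever $v\ne0$. For $x\in\mathbb C^3$ put

$$h(x)=(|x_2|^2+|x_3|^2)^{q/2}-|x_2|^q,\qquad g(x)=\eta(|x_2|/|x|)\,h(x),$$

where $\eta$ is smooth, vanishes on $[0,c/4]$ and equals $1$ on $[c/2,\infty)$. Then $g\in\mathcal G_3$.

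Where $v\ne0$, we have $\nabla g(Y)=\nabla h(Y)$ by the choice of $\eta$. Where $v=0$, both gradients vanish, because $h$ and $\nabla h$ vanish on $\{x_3=0\}$. Therefore

$$q\mathcal E(y,v)-q\mathcal E(y)=\Lambda_Y(g)\lesssim\mathcal E(Y).\qquad\square$$

We next construct a substitute for the maximum of $|w|$ and $|y|$. Randomness is used because every continuous odd map $\mathbb C^2\to\mathbb C$ has a zero on the unit sphere.

Fix smooth functions $a:[0,\infty]\to[1,2]$ and $b:[0,\infty]\to[0,2]$ such that

$$a=2\text{ on }[0,2],\quad a=1\text{ on }[3,\infty],\qquad b=2\text{ on }[0,1],\quad b=0\text{ on }[2,\infty].$$

Let $\xi$ be a complex random variable with a smooth even density supported in $\{1\le|\xi|\le2\}$. Set $h_\xi(0,0)=0$ and otherwise

$$h_\xi(w,y)=a(s)\,w+\xi\,b(s)\,y,\qquad s=|w|/|y|.\tag{2.8}$$

**Lemma 2.6.** *For all $w,y\in\mathbb C$:*

(a) *$|h_\xi(w,y)|\ge2|y|$ with probability at least $1/2$;*

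(b) *if $|w|\ge2|y|$, then $|h_\xi(w,y)|\ge|w|$;*

(c) *either $h_\xi(w,y)=w$, or both $|w|$ and $|h_\xi(w,y)|$ are at most $10|y|$.*

*Moreover, there is $\kappa=\kappa(q)$ such that, for all $w,y\in L^q$,*

$$\mathbb E\,\mathcal E(h_\xi(w,y))\le\kappa\big(\mathcal E(w)+\mathcal E(y)\big).\tag{2.9}$$

*Proof.* The first term in (2.8) has modulus at least $2|y|$ if $s\ge1$, and the second does if $s\le1$. By the parallelogram law, $\max\{|h_\xi|,|h_{-\xi}|\}\ge2|y|$, which gives (a). Part (b) holds because $b(s)=0$ and $a(s)\ge1$ for $s\ge2$. If $s\ge3$, then $h_\xi=w$. If $s<3$, then $|h_\xi|\le6|y|+4|y|$. This gives (c).

The map $H(w,y)=(a(s)w,b(s)y)$ satisfies the hypotheses of Lemma 2.4(b). The function $g(v_1,v_2)=\mathbb E|v_1+\xi v_2|^q$ belongs to $\mathcal G_2$. Indeed, for $v_2\ne0$ it is $|v_2|^q$ times a smooth convolution evaluated at $v_1/v_2$, and near a point with $v_2=0\ne v_1$ the integrand is smooth. Thus, for $w,y\in L^q$, Lemma 2.4 gives

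$$q\,\mathbb E\,\mathcal E(h_\xi(w,y))=\Lambda_{H(w,y)}(g)\lesssim\mathcal E(H(w,y))\lesssim\mathcal E(w,y).$$

Now apply Lemma 2.3(c). $\square$

## 3. Main Result

**Theorem 3.1.** *Let $1<p<\infty$ and $p\ne2$. There is a constant $c_p$ such that every linear contraction $T$ of a real or complex space $L^p(\Omega,\nu)$ satisfies*

$$\Big\|\sup_{n\ge1}|M_n(T)f|\Big\|_p\le c_p\|f\|_p,\qquad\forall f\in L^p.\tag{3.1}$$

*Moreover, $M_n(T)f$ converges almost everywhere for every $f\in L^p$.*

*Proof.* By complexification, we may assume that the scalars are complex. Put $q=\min\{p,p'\}\in(1,2)$ and $\hat z=|z|^{p/q-1}z$, so that $|\hat z|^q=|z|^p$. If $p<2$, let $R=T$; here $\hat z=z$. If $p>2$, let $R=T^*$; here $\hat z=J_pz$. In both cases $R$ is a contraction of $L^q$, and Lemma 2.3(a) gives

$$\mathcal E_R(\hat z)=\mathcal E_T(z),\qquad z\in L^p.\tag{3.2}$$

Write $T_i=T^{2^i}$, $f_j=M_{2^j}f$ and $e_j=\|f_j\|_p^p$. Then $f_0=f$ and $f_{j+1}=\frac12(I+T_j)f_j$. Hence $\{e_j\}$ is nonincreasing, and

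$$\sum_{j\ge0}(e_j-e_{j+d})\le d\,\|f\|_p^p,\qquad d\ge1.\tag{3.3}$$

The argument has six steps.

*Step 1.* We prove that

$$\sum_{j\ge0}\rho^{-j}\mathcal E_T(f_j)\lesssim\|f\|_p^p.\tag{3.4}$$

If $i\ge j$, then $f_{i+1}$ is the image of $\frac12(I+T_i)f_j$ under a contraction. So (2.4) yields

$$D_p(f_j,T_if_j)\lesssim e_j-e_{i+1},\qquad i\ge j.\tag{3.5}$$

In particular, $D_p(f_l,f_{l+1})\lesssim e_l-e_{l+1}$.

Now let $i<j$. Since $D_p^{1/2}$ is comparable to a metric, the Cauchy–Schwarz inequality gives $D_p(f_j,f_i)\lesssim(j-i)(e_i-e_j)$. We also have

$$f_j=2^{i-j}\sum_{0\le k<2^{j-i}}T_i^kf_i,\qquad(I-T_i)f_j=2^{i-j}(I-T_j)f_i.\tag{3.6}$$

Using (2.1), Lemma 2.1 and (3.5), we find

$$\begin{aligned}D_p(f_j,T_if_j)&\le2^{i-j}\int\varphi_p(|f_j|,|f_i-T_jf_i|)\,d\nu\\&\lesssim2^{i-j}\big[D_p(f_j,f_i)+D_p(f_j,T_jf_i)\big]\\&\lesssim2^{i-j}\big[D_p(f_j,f_i)+D_p(f_i,T_jf_i)\big]\\&\lesssim2^{i-j}(j-i)(e_i-e_{j+1}).\end{aligned}\tag{3.7}$$

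Apply Lemma 2.3(b) and group the terms according to $d=|i-j|$. By (3.3), (3.5) and (3.7),

$$\sum_j\rho^{-j}\mathcal E_T(f_j)\lesssim\sum_{i,j}\rho^{i-j}D_p(f_j,T_if_j)\lesssim\sum_{d\ge0}\big[\rho^d+d(2\rho)^{-d}\big](d+1)\|f\|_p^p.$$

The series converges because $1/2<\rho<1$.

*Step 2.* We estimate the change of an auxiliary function under one averaging step. Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1/20]$ and $\chi=0$ on $[1/10,\infty)$. For $w,z\in\mathbb C$, put

$$U(w,z)=|w|^q\chi(|\hat z|/|w|),\qquad U(0,z)=0.$$

The definition and Lemma 2.6(c) show that

$$|w|^q\le U(w,z)+20^q|z|^p,\qquad U(h_\xi(w,\hat z),z)=U(w,z).\tag{3.8}$$

Indeed, if $h_\xi(w,\hat z)\ne w$, then both sides of the equality vanish.

We claim that, for $w\in L^q$, $z\in L^p$, $j\ge0$ and $z'=\frac12(I+T_j)z$,

$$\int\big[U(w,z)-U(w,z')\big]\,d\nu\lesssim\rho^{-j}\big[\mathcal E_T(z)+\mathcal E_R(w)\big].\tag{3.9}$$

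For a scalar $w$ with $|w|=1$, the function $U(w,\cdot)$ is smooth and its Hessian is supported in a fixed compact annulus. By homogeneity, this Hessian has norm $\lesssim|z|^{p-2}$ for every $w$. Hence $U(w,\cdot)+c|\cdot|^p$ is convex for some $c=c(p)$. By (2.3), the left side of (3.9) is at most

$$\tfrac12\langle(I-T_j)z,\psi\rangle+c'D_p(z,T_jz),\tag{3.10}$$

where

$$\psi=\nabla_zU(w,z)=\vartheta(|\hat z|/|w|)\,J_pz,\qquad\vartheta(s)=\frac pq\,s^{1-q}\chi'(s).$$

The second term in (3.10) is $\lesssim\rho^{-j}\mathcal E_T(z)$ by Lemma 2.3(b).

To handle the first term, we construct $\Psi\in L^{p'}(\mathbb C^2)$ with second coordinate $\psi$ such that

$$|\Psi|\asymp|z|^{p-1},\qquad\mathcal E_{T^*}(\Psi)\lesssim\mathcal E_T(z)+\mathcal E_R(w).\tag{3.11}$$

If $p>2$, take $\Psi=(\hat z,\psi)$ and use Lemma 2.5 and (3.2). If $p<2$, note that $t\mapsto t(1+t^2)^{p/2-1}$ is a diffeomorphism of $\mathbb R$ fixing $0$. So there is a real smooth $\vartheta_1$, with the same support as $\vartheta$, such that $\vartheta_1(1+\vartheta_1^2)^{p/2-1}=\vartheta$. Take

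$$\Psi=J_p\big(z,\vartheta_1(|z|/|w|)z\big),$$

and use Lemmas 2.3(a) and 2.5.

Iterating (2.5) gives $I-T_j=\sum_{i\ge j}2^{j-i-1}(I-T_i)^2$ in operator norm. Since $2^{j-i}\le\rho^{i-j}$ for $i\ge j$, it follows from (2.2), the first part of (3.11) and Lemma 2.3(b) that

$$\begin{aligned}|\langle(I-T_j)z,\psi\rangle|&\le\sum_{i\ge j}\rho^{i-j}\int|z-T_iz|\,|\Psi-T_i^*\Psi|\,d\nu\\&\lesssim\rho^{-j}\sum_i\rho^i\big[D_p(z,T_iz)+D_{p'}(\Psi,T_i^*\Psi)\big]\\&\lesssim\rho^{-j}\big[\mathcal E_T(z)+\mathcal E_{T^*}(\Psi)\big].\end{aligned}$$

The second part of (3.11) now gives (3.9).

*Step 3.* We construct random functions that record the maximum of the $|f_j|$ and have bounded total energy. Choose an integer $L=L(p)\ge1$ with $\kappa\rho^L\le1/2$. Fix $N$, and let $\mathcal J$ be the intersection of $\{0,\dots,N\}$ with a residue class modulo $L$; we may assume it is nonempty. Let $\xi_j$, $j\in\mathcal J$, be independent copies of $\xi$. Put $W_j=0$ for $j>N$, and for $j=N,N-1,\dots,0$ define

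$$W_j=\begin{cases}h_{\xi_j}(W_{j+1},\hat f_j),&j\in\mathcal J,\\ W_{j+1},&j\notin\mathcal J.\end{cases}$$

These functions depend continuously on the $\xi_j$. They are bounded by $10\max_{i\le N}|\hat f_i|\in L^q$, by Lemma 2.6(c). Thus the numbers $E_j=\mathbb E\,\mathcal E_R(W_j)$ are finite.

Fix $\omega\in\Omega$, and let $j^*\in\mathcal J$ maximize $|\hat f_j(\omega)|$. By Lemma 2.6(a), we have $|W_{j^*}(\omega)|\ge2|\hat f_{j^*}(\omega)|$ with probability at least $1/2$. On this event, Lemma 2.6(b) shows that the remaining updates do not decrease the modulus. Since $2^q/2\ge1$,

$$\max_{j\in\mathcal J}|f_j(\omega)|^p\le\mathbb E|W_0(\omega)|^q.\tag{3.12}$$

For $j\in\mathcal J$ we have $W_{j+1}=W_{j+L}$, and this function is independent of $\xi_j$. So (2.9) and (3.2) give $E_j\le\kappa(E_{j+L}+\mathcal E_T(f_j))$. Multiply by $\rho^{-j}$ and sum over $\mathcal J$. By the choice of $L$,

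$$\sum_{j\in\mathcal J}\rho^{-j}E_j\le2\kappa\sum_{j\in\mathcal J}\rho^{-j}\mathcal E_T(f_j).$$

For arbitrary $j\ge0$, either $W_{j+1}=0$, or $W_{j+1}=W_{j'}$ with $j'\in\mathcal J$ and $j<j'\le j+L$. Therefore, by (3.4),

$$\sum_{j=0}^N\rho^{-j}E_{j+1}\le L\sum_{j\in\mathcal J}\rho^{-j}E_j\lesssim\|f\|_p^p.\tag{3.13}$$

*Step 4.* We prove the maximal inequality for the dyadic averages. By (3.8), $U(W_j,f_j)=U(W_{j+1},f_j)$ for every $j$. As $W_{N+1}=0$, this gives

$$U(W_0,f)=\sum_{j=0}^N\big[U(W_{j+1},f_j)-U(W_{j+1},f_{j+1})\big].$$

Integrate, apply (3.9) and take expectations. Using (3.12), (3.8), (3.4) and (3.13), we obtain

$$\begin{aligned}\int\max_{j\in\mathcal J}|f_j|^p\,d\nu&\le20^q\|f\|_p^p+\mathbb E\int U(W_0,f)\,d\nu\\&\lesssim\|f\|_p^p+\sum_{j=0}^N\rho^{-j}\big[\mathcal E_T(f_j)+E_{j+1}\big]\lesssim\|f\|_p^p.\end{aligned}$$

Summing over the $L$ residue classes and letting $N\to\infty$, we conclude that

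$$\Big\|\sup_j|f_j|\Big\|_p\lesssim\|f\|_p.\tag{3.14}$$

*Step 5.* We pass to all the averages. For $1\le d\le j$, put

$$t_{j,d}=\max_{0\le k<2^d}|T_{j-d}^kf_{j-d}-f_j|.$$

By (3.6), $f_j$ is the mean of the $2^d$ functions $T_{j-d}^kf_{j-d}$. When (2.3) is summed over them with base point $f_j$, the linear terms cancel. Hence

$$\int\varphi_p(|f_j|,t_{j,d})\,d\nu\lesssim2^d(e_{j-d}-e_j).\tag{3.15}$$

Let $p_0=\min\{p,2\}$ and fix $\tau\in(1/p_0,1)$. If $2^{j-1}\le n<2^j$, the binary expansion of $n$ splits $\{0,\dots,n-1\}$ into dyadic intervals of distinct lengths $2^{j-d}$. The average of the iterates of $f$ over such an interval is one of the functions $T_{j-d}^kf_{j-d}$, $k<2^d$. Therefore

$$|M_nf-f_j|\le\sum_{d=1}^j2^{1-d}t_{j,d}\lesssim\max_{1\le d\le j}2^{-\tau d}t_{j,d}.\tag{3.16}$$

Since $t^p\lesssim a^p+\varphi_p(a,t)$, we deduce from (2.1) and (3.16) that

$$\sup_n|M_nf|^p\lesssim\sup_j|f_j|^p+\sum_{d\ge1}\sum_{j\ge d}2^{-\tau p_0d}\varphi_p(|f_j|,t_{j,d}).$$

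By (3.15) and (3.3), the double sum has integral $\lesssim\sum_dd\,2^{(1-\tau p_0)d}\|f\|_p^p\lesssim\|f\|_p^p$. Together with (3.14), this proves (3.1).

*Step 6.* We prove almost everywhere convergence. By the mean ergodic theorem, $M_n$ converges strongly to a contractive projection $P$, and the functions $\tilde f=h+(I-T)g$ with $Th=h$ are dense in $L^p$. For such a function, $P\tilde f=h$ and $\|M_n\tilde f-h\|_p\le2\|g\|_p/n$. Thus $\sum_n\|M_n\tilde f-h\|_p^p<\infty$, and $M_n\tilde f\to P\tilde f$ almost everywhere. For arbitrary $f$, (3.1) then gives

$$\Big\|\limsup_n|M_nf-Pf|\Big\|_p\le(c_p+1)\|f-\tilde f\|_p.$$

The right side can be made arbitrarily small. $\square$

*Remark 3.2.* By [13–15], Theorem 3.1 does not extend to $p=2$, to $p=1$, or to power-bounded operators. Our constant is not Akcoglu's constant $p/(p-1)$ for positive contractions, and we make no claim about the best value of $c_p$.

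**Corollary 3.3.** *Let $\{T(t)\}_{t\ge0}$ be a strongly continuous semigroup of linear contractions of $L^p$, where $1<p<\infty$ and $p\ne2$. For $f\in L^p$, let $N_tf=t^{-1}\int_0^tT(s)f\,ds$, computed from a jointly measurable version of $T(s)f$. Then $\|\sup_{t>0}|N_tf|\|_p\le c_p\|f\|_p$. Moreover, $N_tf$ converges almost everywhere as $t\to\infty$, and $N_tf\to f$ almost everywhere as $t\to0$.*

*Proof.* For rational $t>0$, $N_tf$ is the norm limit of $M_{tk!}(T(1/k!))f$ as $k\to\infty$. So (3.1) bounds the maximum over any finite set of rational $t$. Since $t\mapsto N_tf(\omega)$ is continuous for almost every $\omega$, the maximal inequality follows.

For $1\le n\le t<n+1$,

$$\Big|N_tf-\frac ntM_n(T(1))N_1f\Big|\le\frac1n\int_n^{n+1}|T(s)f|\,ds.$$

The right side has norm at most $\|f\|_p/n$, so it tends to zero almost everywhere. Theorem 3.1 now gives convergence as $t\to\infty$.

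If $f$ lies in the domain of the generator and $g$ is its image under the generator, then $|N_tf-f|\le\int_0^t|T(s)g|\,ds\to0$ almost everywhere as $t\to0$. The general case follows by density, as in Step 6. $\square$

We now return to the system (1.1).

**Corollary 3.4.** *Let $E$ be a real $L^p$ space, $2<p<\infty$, and assume the setting of (1.2) and (1.3). Put $\alpha_0=1$ and $s_n=\gamma_n/(1-\alpha_n)$ for $n\ge1$. Suppose in addition that*

(1) *$C$ is an affine subspace, and $A$, $B$, $S$ are affine;*

(2) *$\delta_n=\delta$ for all $n$;*

(3) *$1/\alpha_n\le1+1/\alpha_{n-1}$ for all $n\ge1$;*

(4) *$\sum_n|s_{n+1}-s_n|<\infty$.*

*Then $(x_n,y_n)$ converges almost everywhere to the solution $(\bar x,\bar y)$ of (1.1), and*

$$\Big\|\sup_n\big(|x_n-\bar x|+|y_n-\bar y|\big)\Big\|_p\le c\,\|u-\bar x\|_p,\tag{3.17}$$

*where $c$ depends only on $p$, $\delta$ and $\{s_n\}$.*

*Proof.* Let $Z$ be the linear space of vectors annihilated by $j(C-C)$. It meets $C-C$ only at $0$. A sunny nonexpansive retraction satisfies $\langle x-Q_Cx,j(y-Q_Cx)\rangle\le0$ for all $y\in C$ (see [4, Lemma 2.2]). Hence $Q_Cx$ is the unique point of $C\cap(x+Z)$, and $Q_C$ is affine. It follows that

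$$\begin{aligned}S_0x&=SQ_C(\bar x+x)-\bar x,\\ B_0x&=Q_C(I-\mu B)Q_C(\bar x+x)-\bar y,\\ A_0x&=Q_C(I-\lambda A)Q_C(\bar y+x)-\bar x\end{aligned}$$

define linear contractions of $E$. With $T=\delta S_0+(1-\delta)A_0B_0$ and $f=u-\bar x$, the method becomes

$$x_{n+1}-\bar x=\alpha_nf+(\beta_nI+\gamma_nT)(x_n-\bar x),\qquad y_n-\bar y=B_0(x_n-\bar x).\tag{3.18}$$

Give $E^3$ the norm $(\|v_1\|^p+\delta\|v_2\|^p+(1-\delta)\|v_3\|^p)^{1/p}$. It is then an $L^p$ space, and by convexity

$$\widetilde T(v_1,v_2,v_3)=\big(\delta v_2+(1-\delta)A_0v_3,\ S_0v_1,\ B_0v_1\big)$$

is a contraction of it. Writing $M_k=M_k(T)$, we have $2M_{2k}(\widetilde T)(f,0,0)=(M_kf,S_0M_kf,B_0M_kf)$. By Theorem 3.1, both $M_kf$ and $B_0M_kf$ converge almost everywhere, and their maximal functions have norm at most $c(p,\delta)\|f\|_p$.

It remains to express $x_n-\bar x$ through the $M_kf$. Set $s_0=s_1$ and $s_*=\inf_ns_n$, which is positive by (1.3). For fixed $n$, put

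$$a_m=\alpha_{m-1}\prod_{l=m}^{n-1}(1-\alpha_l)\quad(1\le m\le n),\qquad P_m(t)=\prod_{l=m}^{n-1}(1-s_l+s_lt)\quad(0\le m\le n).$$

By (3.18), $x_n-\bar x=\pi_n(T)f$, where $\pi_n=\sum_{m=1}^na_mP_m$. The $a_m$ have sum one, and they are nondecreasing by condition (3).

Let $b_0=0$, $b_m=a_m/s_{m-1}$ and $G_m=\sum_{i=m}^ns_{i-1}P_i$. Since $(1-t)s_{i-1}P_i=P_i-P_{i-1}$, we have

$$\pi_n=\sum_{m=1}^n(b_m-b_{m-1})G_m,\qquad(1-t)G_m(t)=1-P_{m-1}(t).\tag{3.19}$$

The coefficients of $P_{m-1}$ are nonnegative and have sum one. So $G_m$ is a nonnegative combination of the polynomials $M_k(t)=(1+\dots+t^{k-1})/k$, with total weight $G_m(1)\le n-m+1$. Consequently $\pi_n=\sum_kc_{n,k}M_k$, where $\sum_kc_{n,k}=1$ and

$$\sum_k|c_{n,k}|\le\sum_{m=1}^n|b_m-b_{m-1}|(n-m+1)\le\frac1{s_*}+\sum_{l\ge0}\Big|\frac1{s_{l+1}}-\frac1{s_l}\Big|.\tag{3.20}$$

Here we put $a_0=0$ and used $\sum_m(a_m-a_{m-1})(n-m+1)=1$ and $a_{m-1}(n-m+1)\le1$. The right side of (3.20) is finite by condition (4), and (3.17) follows.

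Finally, $\pi_{n+1}(t)=\alpha_n+(\beta_n+\gamma_nt)\pi_n(t)$. Since $\alpha_n\to0$ and $\limsup_n\beta_n<1$, induction on $k$ shows that the coefficient $w_{n,k}$ of $t^k$ in $\pi_n$ tends to zero as $n\to\infty$. Thus $c_{n,k}=k(w_{n,k-1}-w_{n,k})\to0$ for each $k$. By the Toeplitz theorem, $x_n$ and $y_n$ converge almost everywhere. Their limits agree with the norm limits $\bar x$ and $\bar y$. $\square$

*Remark 3.5.* Conditions (3) and (4) hold for the parameters $\alpha_n=1/(n+1)$, $\beta_n=n/(2n+1)$ proposed in [4], for which $s_n=n/(2n+1)$. With these same parameters, Corollary 3.4 is false for $p=2$.

To see this, take $C=E$ and $A=B=0$. By [13], we may choose a contraction $S$ of a real $L^2$ space $E$ and $u\in E$ such that $M_n(S)u$ diverges on a set of positive measure. Then $x_n=\pi_n(\delta S+(1-\delta)I)u$.

Here $a_m=1/n$, so (3.19) gives $|(1-t)\pi_n(t)|=O(1/n)$ for $|t|\le1$. Also, $\pi_n$ has degree less than $n$ and nonnegative coefficients with sum one. Hence, for $|z|=1$, $z\ne1$,

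$$|\pi_n(\delta z+1-\delta)-M_n(z)|=O\big(\min\{n|1-z|,(n|1-z|)^{-1}\}\big),$$

and the difference vanishes at $z=1$. The Sz.-Nagy dilation theorem and the spectral theorem now give $\sum_j\|x_{2^j}-M_{2^j}(S)u\|_2^2<\infty$.

The estimates (3.15) and (3.16) remain valid for $p=2$. They show that

$$\sum_j\max_{2^{j-1}\le n<2^j}|M_n(S)u-M_{2^j}(S)u|^2$$

is integrable. Thus almost everywhere convergence of $x_n$ would force that of $M_n(S)u$, a contradiction.

*Remark 3.6.* For $p\ne2$, Theorem 3.1 contains the $L^p$ convergence statements of [6–9]. For affine data and under conditions (2)–(4), Corollary 3.4 strengthens the norm convergence in [4] to dominated almost everywhere convergence. Linearity is used essentially in Lemmas 2.3 and 2.4, and we do not decide whether (1.2) converges almost everywhere for general nonlinear data.

## References

[1] L.-C. Ceng, C.-Y. Wang, and J.-C. Yao, "Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities," *Mathematical Methods of Operations Research*, vol. 67, pp. 375–390, 2008.

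[2] X. Qin, S. Y. Cho, and S. M. Kang, "Convergence of an iterative algorithm for systems of variational inequalities and nonexpansive mappings with applications," *Journal of Computational and Applied Mathematics*, vol. 233, pp. 231–240, 2009.

[3] Y. Yao, M. A. Noor, K. I. Noor, Y.-C. Liou, and H. Yaqoob, "Modified extragradient methods for a system of variational inequalities in Banach spaces," *Acta Applicandae Mathematicae*, vol. 110, pp. 1211–1224, 2010.

[4] Y. Wang and L. Yang, "Modified relaxed extragradient method for a general system of variational inequalities and nonexpansive mappings in Banach spaces," *Abstract and Applied Analysis*, 2012.

[5] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[6] N. Dunford and J. T. Schwartz, "Convergence almost everywhere of operator averages," *Journal of Rational Mechanics and Analysis*, vol. 5, pp. 129–178, 1956.

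[7] A. Ionescu Tulcea, "Ergodic properties of isometries in $L^p$ spaces, $1<p<\infty$," *Bulletin of the American Mathematical Society*, vol. 70, pp. 366–371, 1964.

[8] M. A. Akcoglu, "A pointwise ergodic theorem in $L_p$-spaces," *Canadian Journal of Mathematics*, vol. 27, pp. 1075–1082, 1975.

[9] C.-H. Kan, "Ergodic properties of Lamperti operators," *Canadian Journal of Mathematics*, vol. 30, pp. 1206–1214, 1978.

[10] "Akcoglu's maximal ergodic theorem on non-commutative $L_p$-spaces," preprint, arXiv:2612.15450, 2026.

[11] M. Lin and R. Wittmann, "Pointwise ergodic theorems for certain order preserving mappings in $L^1$," in *Almost Everywhere Convergence II*, pp. 191–207, Academic Press, 1991.

[12] R. Wittmann, "Hopf's ergodic theorem for nonlinear operators," *Mathematische Annalen*, vol. 289, pp. 239–253, 1991.

[13] D. L. Burkholder, "Semi-Gaussian subspaces," *Transactions of the American Mathematical Society*, vol. 104, pp. 123–131, 1962.

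[14] R. V. Chacon, "A class of linear transformations," *Proceedings of the American Mathematical Society*, vol. 15, pp. 560–564, 1964.

[15] M. Feder, "On power-bounded operators and the pointwise ergodic property," *Proceedings of the American Mathematical Society*, vol. 83, pp. 349–353, 1981.

[16] U. Krengel, *Ergodic Theorems*, de Gruyter, Berlin, 1985.

[17] W. Rudin, "$L^p$-isometries and equimeasurability," *Indiana University Mathematics Journal*, vol. 25, pp. 215–228, 1976.

[18] C. D. Hardin, Jr., "Isometries on subspaces of $L^p$," *Indiana University Mathematics Journal*, vol. 30, pp. 449–465, 1981.

[19] D. L. Burkholder, "Explorations in martingale theory and its applications," in *École d'Été de Probabilités de Saint-Flour XIX*, vol. 1464 of *Lecture Notes in Mathematics*, pp. 1–66, Springer, 1991.

[20] R. L. Jones, I. V. Ostrovskii, and J. M. Rosenblatt, "Square functions in ergodic theory," *Ergodic Theory and Dynamical Systems*, vol. 16, pp. 267–305, 1996.

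[21] L. Diening and F. Ettwein, "Fractional estimates for non-differentiable elliptic systems with general growth," *Forum Mathematicum*, vol. 20, pp. 523–556, 2008.

[22] B. Rubin, "Inversion of fractional integrals related to the spherical Radon transform," *Journal of Functional Analysis*, vol. 157, pp. 470–487, 1998.

[23] A. Koldobsky, *Fourier Analysis in Convex Geometry*, American Mathematical Society, Providence, 2005.
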